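# Anderson Mixing with Minimal Memory Size at Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-AM is a variant of Anderson mixing that stores one vector pair and evaluates one gradient per step. Its local convergence theorem, due to Wei, Bao, Liu and Yang, requires a positive definite Hessian at the minimizer. We extend the theorem to singular Hessians.

With a curvature restart test and a small enough tolerance, a Krylov bound with an explicit remainder holds near every local minimizer of a $C^2$ function whose Hessian there is nonzero. Under the local Polyak–Łojasiewicz inequality, the original algorithm keeps its accelerated bound, now governed by the nonzero eigenvalues. If the Hessian is also Lipschitz and has rank $s$, the curvature test with restart length $s$ gives $(s+1)$-step quadratic convergence.

We then treat minimizers with growth of one order $\nu\ge4$ along the flat directions. These include fourth-order growth with constant Hessian rank on the solution set. With additional long mixing steps, Min-AM locally reaches gradient norm $\epsilon$ in $O(\log(1/\epsilon))$ evaluations, provided the restart length is at least the number of distinct nonzero Hessian eigenvalues at the nearby minimizers. Neither $\nu$ nor the optimal value is needed. The known bound for gradient descent with Polyak steps in this setting is $O(\log^2(1/\epsilon))$.

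## 1 Introduction

Anderson mixing (AM) [3] accelerates an iteration by extrapolating from its history. For the problem $\min_{x\in\mathbb R^d}f(x)$, Wei, Bao, Liu and Yang [1] showed that one recursively updated vector pair is enough. Their method, Min-AM, reproduces the conjugate gradient (CG) method on strongly convex quadratics.

Their main nonlinear result [1, Theorem 2] concerns the restarted method. Suppose that the Hessian is Lipschitz and that $A=\nabla^2f(x^*)$ is positive definite, with spectrum in $[\mu,L]$. Suppose also that the mixing parameters satisfy $\theta_j=\|I-\beta_jA\|\le\theta<1$. Then a restart cycle that begins at $x_0$ near $x^*$ obeys

$$\|x_{j+1}-x^*\|_A\le2\theta_j\Big(\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}\Big)^{j}\|x_0-x^*\|_A+O(\|x_0-x^*\|^2).\tag{1}$$

If the cycle reaches $j=d$, the error is squared.

Positive definiteness excludes every problem with a continuum of minimizers, such as overparameterized least squares and matrix factorization. It also excludes isolated minimizers with flat directions. We remove this hypothesis. All our results are local, and the contributions are as follows.

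1. **Arbitrary minimizers.** For a restart rule based on curvature, we prove a Krylov bound and a descent property near any local minimizer with nonzero Hessian. For analytic $f$, the iterates converge to a minimizer (Theorem 1).
2. **The Polyak–Łojasiewicz (PL) case.** The bound (1) holds for the unchanged algorithm of [1], with $\mu$ replaced by the least nonzero eigenvalue at the limit point. With the curvature rule, a Lipschitz Hessian and restart length equal to its rank $s$, every cycle squares the error in at most $s+1$ steps (Theorem 2).
3. **Beyond PL.** Suppose that $f$ grows with one order $\nu\ge4$ along its ravine. We add adaptive long mixing steps and obtain linear convergence when the restart length covers the distinct nonzero eigenvalues (Theorem 3).

## 2 Related work

Local rates for AM are usually proved under contractivity or a nonsingular Jacobian [2, 4, 5, 6]. This includes the later analysis of short-term recurrence AM in [2]. Safeguarded AM converges for nonexpansive maps [7], but that result gives no accelerated rate. Newton–Anderson methods treat singular roots and use Jacobians [8]. The comparison of a restart cycle with a run on a quadratic model, used in [1, 2] and here, goes back to Cohen [9].

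For $C^2$ functions, Rebjock and Boumal [10] showed that the local PL inequality is equivalent to having a manifold of minimizers with a nondegenerate normal Hessian. Under PL, tuned momentum methods have accelerated local linear rates [12, 13]. Trust regions with truncated CG converge superlinearly, using Hessian-vector products [11]. Theorem 2 gives a bound that adapts to the whole nonzero spectrum, and multistep quadratic convergence, from gradients alone.

Alternating between descent into a ravine and a long step along it is an idea of Gelfand and Tsetlin [14]. Davis, Drusvyatskiy and Jiang [15] gave it a local theory, and their paper is the closest to Section 3.4. Under fourth-order growth and constant Hessian rank on the solution set, they alternate gradient steps with Polyak steps and need $O(\log^2(1/\epsilon))$ evaluations. Their method uses the optimal value, or a lower bound on it at the cost of another logarithmic factor. We take the ravine and the growth condition along it from their work. For matrix factorization, a preconditioner built from the problem structure is known to give linear convergence [18]. Our method uses only values and gradients.

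## 3 Methodology

### 3.1 Preliminary

Norms are Euclidean, and $\|v\|_B=(v^{\mathrm T}Bv)^{1/2}$ for $B\succeq0$. Write $r_j=-\nabla f(x_j)$, $\Delta x_j=x_{j+1}-x_j$ and $\Delta r_j=r_{j+1}-r_j$.

A *cycle* of Min-AM starts from $x_0$ with $x_1=x_0+\beta_0r_0$ and $(p_1,q_1)=(\Delta x_0,\Delta r_0)$. If the pair $(p_j,q_j)$ is accepted, it continues with

$$\begin{gathered}M_j=\frac{p_jp_j^{\mathrm T}}{p_j^{\mathrm T}q_j},\qquad N_j=\frac{q_jp_j^{\mathrm T}}{p_j^{\mathrm T}q_j},\qquad H_j=-M_j+\beta_j(I-N_j)^{\mathrm T}(I-N_j),\\ x_{j+1}=x_j+H_jr_j,\qquad p_{j+1}=\Delta x_j-M_j\Delta r_j,\qquad q_{j+1}=\Delta r_j-N_j\Delta r_j.\end{gathered}\tag{2}$$

The matrices are never formed. The cycle ends at the first index $\ell\ge1$ whose pair is not accepted. Its output $x^+=x_\ell$ starts the next cycle. The method stops if a cycle would start at a zero gradient.

Fix a restart length $m\ge1$. The *original rule* of [1], with $\tau\in(0,1)$ and $\eta>0$, accepts a pair if

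$$j\le m,\qquad|p_j^{\mathrm T}q_j|\ge\tau|p_1^{\mathrm T}q_1|,\qquad\|r_j\|\le\eta\|r_0\|.$$

The *curvature rule* accepts it if

$$j\le m,\qquad-\beta'p_j^{\mathrm T}q_j>\tau\big(\|p_j\|^2+\beta'^2\|q_j\|^2\big),\tag{3}$$

where $\beta'$ is an upper bound for the mixing parameters. Similar tests appear in cautious quasi-Newton updates [17]. Under either rule, a cycle costs at most $m+1$ new gradients.

**Assumption 1.** The function $f$ is $C^2$ near a local minimizer $x^*$. The Hessian $A=\nabla^2f(x^*)$ has rank $s\ge1$, and its extreme nonzero eigenvalues are $\mu\le L$. The mixing parameters satisfy $0<\beta\le\beta_j\le\beta'<2/L$. For the curvature rule, $0<\tau\le\beta'\mu/10$.

Put $F=f-f(x^*)$, and let $S$ be the zero set of $F$ near $x^*$. Let $\omega$ be the modulus of continuity of $\nabla^2f$ on a small closed ball about $x^*$. Then $\omega(Ct)\le\lceil C\rceil\omega(t)$, and $\omega(t)\le\hat\kappa t$ if the Hessian is $\hat\kappa$-Lipschitz.

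For $0\ne B\succeq0$, let $\theta_j(B)$ be the maximum of $|1-\beta_j\lambda|$ over the nonzero eigenvalues $\lambda$ of $B$. Let $\kappa_B$ be the ratio of the extreme nonzero eigenvalues. The classical Chebyshev estimate [20], applied on $\operatorname{range}(B)$, gives

$$\mathcal E_j(B,e):=\min_{\deg\pi\le j,\ \pi(0)=1}\|\pi(B)e\|_B\le2\Big(\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1}\Big)^j\|e\|_B.\tag{4}$$

Also $\mathcal E_j(B,e)=0$ once $j$ reaches the number of distinct nonzero eigenvalues of $B$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$, $x^*$ and the fixed parameters, but not on the starting point or the target accuracy. We write $a\asymp b$ for $cb\le a\le Cb$.

### 3.2 The restarted Min-AM at an arbitrary minimizer

Let $\Pi_0$ be the orthogonal projector onto $\ker A$. For small $u\in\ker A$, the implicit function theorem gives a unique small $\psi(u)\in\operatorname{range}(A)$ with

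$$(I-\Pi_0)\nabla f(\bar x(u))=0,\qquad\bar x(u):=x^*+u+\psi(u).$$

The points $\bar x(u)$ form the *ravine*, and $\varphi(u)=F(\bar x(u))$ is the *reduced function*. This is the Lyapunov–Schmidt reduction.

To a point $x$ near $x^*$ we attach

$$\begin{gathered}u=\Pi_0(x-x^*),\qquad\bar x=\bar x(u),\qquad e=x-\bar x,\qquad\gamma=\|\nabla\varphi(u)\|,\\ B=\nabla^2f(\bar x)-\nabla^2\varphi(u),\qquad R=\omega(\|e\|)\|e\|+\|\nabla^2\varphi(u)\|\,\|e\|+\gamma.\end{gathered}\tag{5}$$

Here $\nabla^2\varphi$ is extended by zero on $\operatorname{range}(A)$. The matrix $B$ is positive semidefinite of rank $s$ and tends to $A$ as $x\to x^*$ (Lemma 4).

**Theorem 1.** *Suppose that Assumption 1 holds and the curvature rule is used. Consider a cycle that starts at $x_0$ sufficiently close to $x^*$, and evaluate the quantities (5) at $x_0$. Then*

$$\|x_{j+1}-\bar x\|_B\le\theta_j(B)\,\mathcal E_j(B,e)+CR,\qquad0\le j<\ell,\tag{6}$$

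$$\operatorname{dist}\big(x_j-x_0,\operatorname{range}(B)\big)\le CR,\qquad0\le j\le\ell.\tag{7}$$

*Whatever the length of the cycle, its output satisfies*

$$\|x^+-\bar x\|_B\le\mathcal E_m(B,e)+CR\tag{8}$$

*and $f(x^+)\le f(x_0)-c\|\nabla f(x_0)\|^2$.*

*If in addition $\|\nabla f\|\ge cF^\alpha$ near $x^*$ for some $\alpha\in[1/2,1)$, then the restarted method converges to a point of $S$ from every sufficiently close start. In particular, this holds for real analytic $f$.*

**Remark 1.** If $A\succ0$, then $\bar x=x^*$, $B=A$ and $R=\omega(\|e\|)\|e\|$. For a Lipschitz Hessian, (6) and (4) then give (1). The bound (8) has degree $m$ even after an early restart, because the test (3) can fail only when the error in the $B$-seminorm is already $O(R)$.

### 3.3 The restarted Min-AM under the PL inequality

The local PL inequality states that $\|\nabla f\|^2\ge cF$ near $x^*$. It requires neither convexity nor an isolated minimizer.

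**Theorem 2.** *Suppose that Assumption 1 and the local PL inequality hold. With either restart rule and a start sufficiently close to $x^*$, the restarted Min-AM converges to some $x^\infty\in S$. The matrix $A_\infty=\nabla^2f(x^\infty)$ has rank $s$. For any cycle, let $x_0$ be its starting point and $\varepsilon=\|x_0-x^\infty\|$. Then*

$$\|x_{j+1}-x^\infty\|_{A_\infty}\le\theta_j(A_\infty)\,\mathcal E_j(A_\infty,x_0-x^\infty)+C\omega(\varepsilon)\varepsilon,\qquad0\le j<\ell,\tag{9}$$

$$\operatorname{dist}\big(x_j-x^\infty,\operatorname{range}(A_\infty)\big)\le C\omega(\varepsilon)\varepsilon,\qquad0\le j\le\ell.\tag{10}$$

*If the curvature rule is used and $m$ is at least the number of distinct nonzero eigenvalues of $A_\infty$, then every cycle satisfies*

$$\|x^+-x^\infty\|\le C\omega(\varepsilon)\varepsilon.\tag{11}$$

**Remark 2.** The bound (10) controls the part of the error that the seminorm in (9) does not see. With $m=s$, (11) gives $(s+1)$-step superlinear convergence for $C^2$ functions, and $(s+1)$-step quadratic convergence for a Lipschitz Hessian. For least squares with $n$ smooth residuals that vanish at $x^*$, we have $s\le n$ however large $d$ is.

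**Remark 3.** For the curvature rule, PL is also necessary for a uniform linear rate. Let $y_n$ be the start of cycle $n$, and suppose that $F(y_n)\le C\vartheta^nF(y_0)$ for some $\vartheta<1$ and all nearby $y_0$. Fix $n$ with $C\vartheta^n\le1/2$. By Lemma 3 in the appendix, $\|y_n-y_0\|\le C'\|\nabla f(y_0)\|$. Hence

$$F(y_0)/2\le f(y_0)-f(y_n)\le C''\|\nabla f(y_0)\|^2.$$

To go beyond PL, we therefore need steps that are much longer than the gradient.

### 3.4 Min-AM with long mixing steps

Let $Z$ be the zero set of $\varphi$ and $\delta(u)=\operatorname{dist}(u,Z)$.

**Assumption 2.** For some integer $\nu\ge4$, the function $f$ is $C^\nu$ near $x^*$, and $\varphi(u)\asymp\delta(u)^\nu$ near $0$.

**Proposition 1.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) The function $f$ is $C^4$, $F\ge c\operatorname{dist}(\cdot,S)^4$ near $x^*$, and $\nabla^2f$ has constant rank on $S$ near $x^*$. The rank condition is automatic for an isolated minimizer.*

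*(b) The function $f$ is real analytic and $\dim\ker A=1$.*

Case (a) is the setting of [15].

The algorithm below runs ordinary cycles for as long as they halve the gradient. When a cycle fails to do so, it tries a mixing step with a large parameter $t$.

**Algorithm 1** (Min-AM with long mixing steps). Input: a starting point $x_{\rm init}$ and a tolerance $\epsilon$.

The procedure $\mathrm{Relax}(x)$ repeats three steps.

1. If $\|\nabla f(x)\|\le\epsilon$, stop the whole algorithm and output $x$.
2. Run one cycle from $x$ with the curvature rule, obtaining $x^+$.
3. If $\|\nabla f(x^+)\|>\frac12\|\nabla f(x)\|$, return $x$. Otherwise set $x\leftarrow x^+$.

The main loop sets $y\leftarrow\mathrm{Relax}(x_{\rm init})$ and $t\leftarrow0$, and then repeats the following *trial*.

1. Set $t\leftarrow\max\{t,\|\nabla f(y)\|^{-1/2}\}$ and $y'\leftarrow\mathrm{Relax}(y-t\nabla f(y))$.
2. If $f(y')\le f(y)-\|y'-y\|^2/(2t)$, call the trial a *success* and double $t$. Otherwise halve $t$.
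3. If $f(y')<f(y)$, set $y\leftarrow y'$.

The method still stores one mixing pair. It also keeps $y$, the start of the current cycle, and their gradients. It uses one function value per call of Relax.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. In each case below, there are a neighbourhood $U$ of $x^*$ and a constant $C$ such that the conclusion holds for all $x_{\rm init}\in U$ and all $\epsilon\in(0,1/2)$.*

*(i) If $m$ is at least the number of distinct nonzero eigenvalues of $\nabla^2f$ at every point of $S$ near $x^*$, then Algorithm 1 stops after at most $C\log(1/\epsilon)$ gradient and function evaluations. The condition holds whenever $m\ge s$.*

*(ii) If $m\ge\frac12\sqrt{L/\mu}\,\ln(16\sqrt{L/\mu})$, then it stops after at most $C\log^2(1/\epsilon)$ evaluations.*

*In both cases the output $x$ satisfies $F(x)\le C\epsilon^{\nu/(\nu-1)}$ and $\operatorname{dist}(x,S)\le C\epsilon^{1/(\nu-1)}$.*

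**Remark 4.** Part (i) removes one logarithm from the bound of [15], with a constant that depends on $m$. Part (ii) keeps their order without any information on the optimal value, and its restart length does not depend on the rank.

**Remark 5.** The restart length in (i) can be small in high dimension. Let $f(X)=\frac14\|XX^{\mathrm T}-Y\|_F^2$, where $X\in\mathbb R^{n\times k}$ and $Y\succeq0$ has rank $r$ with $1\le r\le k$.

At a solution $X_*$ the Hessian is $\frac12J^*J$, where $J(V)=X_*V^{\mathrm T}+VX_*^{\mathrm T}$ maps into the symmetric matrices. Since $\frac12JJ^*(W)=YW+WY$, the nonzero eigenvalues are sums of two eigenvalues of $Y$. The spectrum is therefore the same at all solutions, with at most $r(r+3)/2$ distinct nonzero values.

Fourth-order growth also holds. With $\|\cdot\|_*$ the nuclear norm and $O$ ranging over orthogonal matrices,

$$\min_O\|X-X_*O\|_F^2\le\|(XX^{\mathrm T})^{1/2}-Y^{1/2}\|_F^2\le\|XX^{\mathrm T}-Y\|_*\le2\sqrt{nf(X)}.$$

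The first inequality uses $\|X_*^{\mathrm T}X\|_*\ge\operatorname{tr}(Y^{1/2}(XX^{\mathrm T})^{1/2})$, and the second is the Powers–Størmer inequality [19]. So $m=r(r+3)/2$ gives local linear convergence for all $n$ and $k$.

## 4 Conclusion

The local Krylov behaviour of Min-AM persists when the Hessian is singular. Under PL, it yields the accelerated bound on the nonzero spectrum, and the curvature rule gives multistep quadratic convergence with the rank in place of the dimension. Under Assumption 2, sufficiently long cycles return to the ravine at a bounded amortized cost. This is what makes the method with long mixing steps converge linearly.

## A Details of one cycle

Assumption 1 is in force throughout the appendices. The symbol $o(1)$ denotes a scalar or vector that tends to zero as the points concerned tend to $x^*$, uniformly in the other admissible choices.

### A.1 The quadratic case

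The first lemma is a semidefinite form of the relation between Min-AM and CG in [1, Theorem 1].

Let $\hat f$ be a quadratic, possibly unbounded below, whose Hessian $B\succeq0$ satisfies $\beta'\|B\|\le2$. Hats denote the Min-AM quantities for $\hat f$.

CG starts with $z_0=\hat x_0$ and $d_0=g_0=-\nabla\hat f(z_0)$. While $d_{j-1}^{\mathrm T}Bd_{j-1}>0$, the point $z_j$ minimizes $\hat f$ on $z_{j-1}+\mathbb Rd_{j-1}$, and

$$g_j=-\nabla\hat f(z_j),\qquad d_j=g_j-\frac{d_{j-1}^{\mathrm T}Bg_j}{d_{j-1}^{\mathrm T}Bd_{j-1}}d_{j-1}.$$

**Lemma 1.** *Let $j\ge0$, and suppose that $\hat p_i^{\mathrm T}B\hat p_i>0$ for $1\le i\le j$. Then*

$$\hat p_{j+1}=\beta_jd_j,\quad\hat q_{j+1}=-B\hat p_{j+1},\quad\hat x_{j+1}=z_j+\hat p_{j+1},\quad\|\hat r_{j+1}\|\le\frac3\beta\|\hat p_{j+1}\|,\tag{12}$$

$$\hat f(\hat x_{j+1})\le\hat f(z_j+\beta_jg_j)\le\hat f(z_j)\le\hat f(\hat x_j).\tag{13}$$

*Proof.* The three identities hold for $j=0$. Let $j\ge1$ and assume them for $j-1$.

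The point $\hat x_j-\hat M_j\hat r_j$ minimizes $\hat f$ on the line $\hat x_j+\mathbb R\hat p_j$, so it equals $z_j$. Its residual is $(I-\hat N_j)\hat r_j=g_j$. Also $(I-\hat N_j)^{\mathrm T}g_j=d_j$. Hence $\hat x_{j+1}=z_j+\beta_jd_j$.

It follows that $\Delta\hat x_j=\beta_jd_j+b\hat p_j$ for a scalar $b$. Since $\hat p_j^{\mathrm T}Bd_j=0$, we have $\hat M_j\Delta\hat r_j=b\hat p_j$ and $\hat N_j\Delta\hat r_j=b\hat q_j$. This proves the identities.

Next, $g_j^{\mathrm T}d_j=\|g_j\|^2$, so $\|g_j\|\le\|d_j\|$. With $\hat r_{j+1}=g_j+\hat q_{j+1}$, this gives the bound in (12).

For $j\ge1$, the residual $\hat r_{j+1}=g_j-\beta_jBd_j$ is orthogonal to $d_{j-1}$. Thus $\hat x_{j+1}$ minimizes $\hat f$ on $z_j+\beta_jg_j+\mathbb Rd_{j-1}$, which gives the first inequality in (13). For $j=0$ it is an equality. The second inequality follows from $\beta_j\|B\|\le2$, and the third from the definition of $z_j$. □

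### A.2 Perturbation and descent

Write $w=(p,q)$ and define the cone

$$\mathcal K_a=\{w\ne0:\ |p^{\mathrm T}q|\ge a\|w\|^2\}.$$

A run $x_0,\dots,x_\ell$ of (2), with $1\le\ell\le m+1$, is *$a$-regular* if $w_1,\dots,w_{\ell-1}\in\mathcal K_a$. Every cycle of the curvature rule is $a$-regular with $a=\tau\min\{\beta',1/\beta'\}$.

The matrices $M,N,H$ in (2) are homogeneous of degree zero in $w$. On the unit vectors of $\mathcal K_a$ their denominators have modulus at least $a$, so they are bounded and Lipschitz there. Normalizing $w$ and $\hat w$ gives, for $G\in\{M,N,H\}$ and a common mixing parameter,

$$\|G(w)\|\le C,\qquad\|G(w)-G(\hat w)\|\le C\frac{\|w-\hat w\|}{\|\hat w\|},\qquad w,\hat w\in\mathcal K_a.\tag{14}$$

The two pairs need not be close. This is why the next lemma needs no lower bound on their size and no smallness of the perturbation.

**Lemma 2.** *Let $0\ne B\succeq0$ have its nonzero eigenvalues in $[2\mu/3,2/\beta']$. Let $\bar x\in\mathbb R^d$ and $R\ge0$ be arbitrary. Suppose that an $a$-regular run satisfies*

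$$\|r_j+B(x_j-\bar x)\|\le R,\qquad0\le j\le\ell.$$

*Then (6) and (7) hold with $e=x_0-\bar x$. If the run is a cycle of the curvature rule, then (8) also holds. The constants depend only on $a,m,\mu,\beta,\beta',\tau$.*

*Proof.* Run Min-AM on $\hat f(x)=\frac12\|x-\bar x\|_B^2$ from $x_0$, with the same mixing parameters. This run stays in $x_0+\operatorname{range}(B)$, and $\hat p_j\in\operatorname{range}(B)$. After decreasing $a$, every nonzero $\hat w_j$ therefore lies in $\mathcal K_a$.

If $\hat w_j=0$, then $\hat r_j=0$ by (12). In that case set $\hat M_j=\hat N_j=\hat H_j=0$, so that the run stays at a minimizer of $\hat f$. In all cases,

$$\|\hat r_j\|+\|\Delta\hat r_j\|\le C\|\hat w_j\|,\qquad1\le j<\ell,\tag{15}$$

because $\Delta\hat r_j=-B\hat H_j\hat r_j$. By (13) and the optimality of CG on $\operatorname{range}(B)$,

$$\|\hat x_{j+1}-\bar x\|_B\le\theta_j(B)\,\mathcal E_j(B,e).\tag{16}$$

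Put $D_j=\|x_j-\hat x_j\|+\|w_j-\hat w_j\|$. The hypothesis gives

$$\|r_j-\hat r_j\|\le C\|x_j-\hat x_j\|+R,\tag{17}$$

so $D_1\le CR$. For $1\le j<\ell$, (14) and (15) give

$$\|H_jr_j-\hat H_j\hat r_j\|\le\|H_j\|\|r_j-\hat r_j\|+\|(H_j-\hat H_j)\hat r_j\|\le C(D_j+R).$$

Hence $\|x_{j+1}-\hat x_{j+1}\|\le C(D_j+R)$. By (17), the same bound holds for $\|\Delta r_j-\Delta\hat r_j\|$.

Splitting $M_j\Delta r_j-\hat M_j\Delta\hat r_j$ and $N_j\Delta r_j-\hat N_j\Delta\hat r_j$ in the same way gives $D_{j+1}\le C(D_j+R)$. Thus $D_j\le CR$ for $1\le j\le\ell$. Together with (16), this proves (6) and (7).

It remains to prove (8). If $\ell=m+1$, it follows from (6), since $\theta_m(B)\le1$. If $\ell\le m$, then $\chi(w_\ell)\le0$ for the quadratic form

$$\chi(w)=-\beta'p^{\mathrm T}q-\tau(\|p\|^2+\beta'^2\|q\|^2).$$

On the other hand, $\tau\le\beta'\mu/10$ gives

$$\chi(\hat w_\ell)\ge\big(\tfrac23\beta'\mu-5\tau\big)\|\hat p_\ell\|^2\ge c\|\hat w_\ell\|^2.$$

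Subtracting yields $c\|\hat w_\ell\|^2\le CD_\ell(\|\hat w_\ell\|+D_\ell)$, so $\|\hat w_\ell\|\le CR$. By (12),

$$\|\hat x_\ell-\bar x\|_B\le C\|\hat r_\ell\|\le CR.$$

Therefore $\|x_\ell-\bar x\|_B\le CR$. □

**Lemma 3.** *Fix $a>0$. Every $a$-regular run for $f$ that starts sufficiently close to $x^*$ satisfies*

$$\|x_j-x_0\|+\|w_j\|\le C\|r_0\|\quad(1\le j\le\ell),\qquad f(x_\ell)\le f(x_0)-c\|r_0\|^2.$$

*Proof.* By (14), $\|\Delta x_j\|\le C\|r_j\|$. Since $\nabla f$ is Lipschitz near $x^*$, we also have $\|r_{j+1}\|+\|w_{j+1}\|\le C\|r_j\|$. Induction proves the first bound and keeps the run near $x^*$.

Suppose that the second bound fails for every $c>0$ and every neighbourhood. Then there are $a$-regular runs with $x_0\to x^*$, $r_0\ne0$ and

$$\liminf\frac{f(x_\ell)-f(x_0)}{\|r_0\|^2}\ge0.\tag{18}$$

Divide $x_j-x_0$, $r_j$ and $w_j$ by $\|r_0\|$. Along a subsequence, $\ell$ is constant, the mixing parameters converge, and these vectors converge to limits $\hat x_j,\hat r_j,\hat w_j$. Put

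$$\hat f(z)=-\hat r_0^{\mathrm T}z+\tfrac12z^{\mathrm T}Az.$$

By continuity of the Hessian, $\hat r_j=-\nabla\hat f(\hat x_j)$, and the quotient in (18) tends to $\hat f(\hat x_\ell)$.

For $1\le j<\ell$, the limit $\hat w_j$ is zero or lies in $\mathcal K_a$. As long as these limits are nonzero, (2) passes to the limit. By induction, $\hat q_j=-A\hat p_j$ and $\hat p_j^{\mathrm T}A\hat p_j>0$, so Lemma 1 gives $\hat f(\hat x_{j+1})\le\hat f(\hat x_j)$.

At the first index with $\hat w_j=0$, (12) gives $\hat r_j=0$. The remaining steps have total length at most $C\|r_j\|$, so $\hat x_\ell=\hat x_j$. In either case,

$$\hat f(\hat x_\ell)\le\hat f(\hat x_1)\le-\beta(1-\beta'L/2)<0.$$

This contradicts (18). □

## B Details of the restarted Min-AM

### B.1 The ravine

**Lemma 4.** *If $f$ is $C^k$ with $k\ge2$, then so is $\varphi$. Moreover $\varphi\ge0$, $\nabla f(\bar x(u))=\nabla\varphi(u)$, $D\psi(0)=0$ and $\nabla^2\varphi(0)=0$. The matrix $B$ in (5) is positive semidefinite of rank $s$ and tends to $A$. Finally,*

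$$\|\Pi_0v\|=o(1)\|v\|\qquad(v\in\operatorname{range}(B)),\tag{19}$$

$$\nabla f(x)=\nabla\varphi(u)+Ae+o(1)\|e\|,\qquad\|\nabla f(x)\|\asymp\gamma+\|e\|,\qquad F(x)-\varphi(u)\asymp\|e\|^2.\tag{20}$$

*Proof.* The map $\psi$ is $C^{k-1}$. Its defining equation gives $\nabla\varphi(u)=\nabla f(\bar x(u))$, so $\varphi$ is $C^k$.

Write $W=\nabla^2f(\bar x)$ in blocks, with index $0$ for $\ker A$ and index $1$ for $\operatorname{range}(A)$. Differentiation gives

$$D\psi=-W_{11}^{-1}W_{10},\qquad\nabla^2\varphi=W_{00}-W_{01}W_{11}^{-1}W_{10}.$$

Both vanish at $u=0$. These formulas also show that $B=J^{\mathrm T}W_{11}J$ with $J=(-D\psi\ \ I)$. The claims about $B$, including (19), follow.

For (20), expand $\nabla f$ and $f$ about $\bar x$. Then use that $\nabla\varphi(u)\in\ker A$ is orthogonal to $e$ and $Ae$, and that $A$ is positive definite on its range. □

In particular, $S=\bar x(Z)$ near $x^*$.

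### B.2 Proof of Theorem 1

By Lemma 3 and (20), $\|x_j-\bar x\|\le C(\|e\|+\gamma)$. Taylor expansion about $\bar x$ gives

$$\|r_j+B(x_j-\bar x)\|\le\gamma+\big(\|\nabla^2\varphi(u)\|+\omega(\|x_j-\bar x\|)\big)\|x_j-\bar x\|\le CR.\tag{21}$$

For the last step, use $\omega(Ct)\le\lceil C\rceil\omega(t)$ if $\gamma\le\|e\|$. If $\gamma>\|e\|$, use that the bracket is bounded.

Near $x^*$, the nonzero eigenvalues of $B$ lie in $[2\mu/3,2/\beta']$. Lemma 2 now gives (6)–(8), and Lemma 3 gives the descent property.

Convergence follows by the standard argument of [16]. Let $y_n$ be the start of cycle $n$ and $F_n=F(y_n)$. While $y_n$ is near $x^*$ and $F_n>0$, concavity gives

$$F_n^{1-\alpha}-F_{n+1}^{1-\alpha}\ge(1-\alpha)F_n^{-\alpha}(F_n-F_{n+1})\ge c\|\nabla f(y_n)\|\ge c\max_j\|x_j-y_n\|.\tag{22}$$

The maximum is over the points of cycle $n$. Summing bounds the total displacement by $CF_0^{1-\alpha}$. Hence a sufficiently close start keeps all iterates near $x^*$, and they converge. The limit has zero gradient, so it lies in $S$ by the assumed inequality. Real analytic functions satisfy that inequality by Łojasiewicz's theorem. □

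### B.3 Proof of Theorem 2

*Step 1: the reduced function vanishes.* This is known from [10], and we include a short proof.

Given $\lambda>0$, choose $\rho$ such that $\|\nabla^2\varphi\|\le\lambda$ on the ball of radius $2\rho$. For $\|u\|\le\rho$ we have $\gamma\le\lambda\rho$, and hence

$$0\le\varphi(u-\nabla\varphi(u)/\lambda)\le\varphi(u)-\gamma^2/(2\lambda).$$

The PL inequality at $\bar x(u)$ then gives $c\varphi(u)\le\gamma^2\le2\lambda\varphi(u)$. Taking $\lambda<c/2$ shows that $\varphi\equiv0$ near $0$. In particular, $\nabla^2f=B$ has rank $s$ on $S$ near $x^*$.

*Step 2: cycles of the original rule are regular.* By (20), $r_0=-Ae+o(1)\|e\|$. Since $p_1=\beta_0r_0$ and $q_1=-Ap_1+o(1)\|p_1\|$, we get $|p_1^{\mathrm T}q_1|\ge c\|r_0\|^2$.

Suppose that the run up to $x_j$ is $a_j$-regular, which is vacuous for $j=1$. Lemma 3 gives $\|w_j\|\le C_j\|r_0\|$. If $w_j$ is accepted, then

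$$|p_j^{\mathrm T}q_j|\ge c\tau\|r_0\|^2\ge c\tau C_j^{-2}\|w_j\|^2.$$

So the run up to $x_{j+1}$ is $a_{j+1}$-regular for a constant $a_{j+1}>0$. After at most $m$ such steps, we have one constant $a>0$ for all cycles near $x^*$.

*Step 3: convergence.* Lemma 3 now applies to either rule. Thus (22) holds with $\alpha=1/2$, and the iterates converge to some $x^\infty\in S$. Descent and PL also give $F_{n+1}\le\vartheta^2F_n$ for some $\vartheta<1$.

Put $\varepsilon_n=\|y_n-x^\infty\|$. Summing (22) and using $F_n\le C\varepsilon_n^2$, we obtain

$$\varepsilon_i\le CF_i^{1/2}\le C\vartheta^{i-n}\varepsilon_n,\qquad i\ge n.\tag{23}$$

*Step 4: the bounds.* By Lemma 3, cycle $n$ stays within $C\varepsilon_n$ of $x^\infty$. Lemma 2 therefore applies with $\bar x=x^\infty$, $B=A_\infty$ and $R=C\omega(\varepsilon_n)\varepsilon_n$. This gives (9).

By (7), the component of the iterate in $\ker A_\infty$ changes by at most $C\omega(\varepsilon_i)\varepsilon_i$ during cycle $i$. Summing over $i\ge n$ and using (23) gives (10).

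Under the last hypothesis of the theorem, $\mathcal E_m(A_\infty,\cdot)=0$. Then (8) bounds the component of $x^+-x^\infty$ in $\operatorname{range}(A_\infty)$, and (10) bounds the rest. This proves (11). □

## C Details of Min-AM with long mixing steps

### C.1 Proof of Proposition 1

(a) Projecting onto $\ker A$ shows that $\operatorname{dist}(\bar x(u),S)\ge\delta(u)$, so $\varphi\ge c\delta^4$.

The Schur complement formula in the proof of Lemma 4 gives

$$\operatorname{rank}\nabla^2f(\bar x(u))=s+\operatorname{rank}\nabla^2\varphi(u).$$

Hence $\varphi$ and its first two derivatives vanish on $Z$ near $0$. Since $\varphi\ge0$, its third derivative vanishes there too. Taylor expansion about a nearest point of $Z$ gives $\varphi\le C\delta^4$.

(b) Here $\varphi$ is a nonnegative analytic function of one variable, with $\varphi(0)=\varphi'(0)=\varphi''(0)=0$. Either it vanishes identically, or $\varphi(u)\asymp|u|^\nu$ for an even $\nu\ge4$. Assumption 2 holds in both cases. □

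### C.2 Some useful results

From now on, Assumption 2 holds and $m$ satisfies (i) or (ii) of Theorem 3.

**Lemma 5.** *Near $0$, we have $\|\nabla^2\varphi\|\le C\delta^{\nu-2}$ and $\gamma\asymp\delta^{\nu-1}$.*

*Proof.* For $\zeta\in Z$ near $0$, we have $0\le\varphi(u)\le C\|u-\zeta\|^\nu$. So all derivatives of order less than $\nu$ vanish at $\zeta$.

Take $\zeta$ nearest to $u$. Taylor's theorem gives the two upper bounds. Comparing the expansions of $\varphi$ and $\nabla\varphi$ gives

$$\nabla\varphi(u)^{\mathrm T}(u-\zeta)=\nu\varphi(u)+o(1)\delta^\nu\ge c\delta^\nu.$$

Hence $\gamma\ge c\delta^{\nu-1}$. □

Thus $\nabla^2f=B$ has rank $s$ on $S$ near $x^*$, so $m\ge s$ implies condition (i). Lemma 5 and (20) also give, near $x^*$,

$$F\le C\|\nabla f\|^{\nu/(\nu-1)},\qquad\operatorname{dist}(\cdot,S)\le C(\|e\|+\delta)\le C\|\nabla f\|^{1/(\nu-1)}.\tag{24}$$

**Lemma 6.** *A cycle from $x$ near $x^*$, with $\rho=\|\nabla f(x)\|$, satisfies*

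$$\|\nabla f(x^+)\|\le\rho/4+C\gamma(x).\tag{25}$$

*In case (i) it also satisfies*

$$\|\nabla f(x^+)\|\le C(\delta+\rho)\rho+C\gamma(x).\tag{26}$$

*All points visited by $\mathrm{Relax}(x)$ lie within $C\rho$ of $x$. If it returns $y$, then*

$$\|\nabla f(y)\|\le C\gamma(y),\qquad\|u(y)-u(x)\|\le o(1)\rho+C\sqrt{\rho\,\gamma(x)}.\tag{27}$$

*Proof.* By (8) and (21),

$$\|\nabla f(x^+)\|\le\|B\|^{1/2}\mathcal E_m(B,e)+CR.$$

By (20) and Lemma 5, $R\le C(\delta+\rho)\rho+\gamma$.

In case (i), let $\zeta\in Z$ be nearest to $u$. Let $\pi(\lambda)=\prod_i(1-\lambda/\lambda_i)$, where the $\lambda_i$ are the distinct nonzero eigenvalues of $B(\zeta)$. The matrix $B(u)$ is Lipschitz in $u$ and has constant rank. By Weyl's inequality, each of its nonzero eigenvalues is within $C\delta$ of some $\lambda_i$. Thus $\mathcal E_m(B,e)\le C\delta\rho$. This gives (26), which implies (25) near $x^*$.

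In case (ii), we have $\kappa_B\to L/\mu$. By (4) and the choice of $m$,

$$\|B\|^{1/2}\mathcal E_m(B,e)\le2\sqrt{\kappa_B}\exp(-2m/\sqrt{\kappa_B})\,\|Be\|\le\big(\tfrac18+o(1)\big)\|Be\|.$$

Since $\|Be\|\le\rho+CR$ by (21), the bound (25) follows.

Now let $\rho_i$ and $\gamma_i$ be the values at the start of cycle $i=0,1,\dots$ of $\mathrm{Relax}(x)$. Then $\rho_i\le2^{-i}\rho$. By Lemma 3, all points stay within $C\rho$ of $x$.

The cycle from the returned point $y$ fails to halve the gradient. Together with (25), this gives the first bound in (27).

By (7) and (19), cycle $i$ changes $u$ by at most $o(1)\rho_i+C\gamma_i$. We have $\gamma_i\le C\rho_i$ by (20). We also have $\gamma_i\le\gamma_0+o(1)\rho$, because $\nabla^2\varphi$ tends to zero. The geometric mean of these two bounds is

$$\gamma_i\le C2^{-i/2}\sqrt{\rho(\gamma_0+o(1)\rho)}.$$

Summing over $i$ gives the second bound in (27). □

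Call a point near $x^*$ *settled* if its gradient is nonzero and it satisfies the first bound in (27). By (20) and Lemma 5, a settled point has

$$\|e\|\le C\gamma,\qquad\varphi\le F\le\varphi+C\gamma^2,\qquad\delta\asymp F^{1/\nu},\qquad\|\nabla f\|\asymp\gamma\asymp F^{1-1/\nu}.\tag{28}$$

The next lemma shows that a trial acts like a gradient step on $\varphi$.

**Lemma 7.** *There are $c_0,c_1\in(0,1)$ with the following property. Fix $K\ge1$, and let $y$ be a settled point sufficiently close to $x^*$. Put $T=c_0F(y)^{2/\nu-1}$. Then $\|\nabla f(y)\|^{-1/2}\le T$.*

*A trial with $\|\nabla f(y)\|^{-1/2}\le t\le KT$ stays within $CKF(y)^{1/\nu}$ of $y$. If its call of Relax returns a point $y'$, then:*

*(a) success implies $F(y')\le(1-c_1t/T)F(y)$;*

*(b) $t\le T$ implies success.*

*Proof.* Unmarked quantities refer to $y$, and primed ones to $y'$. The first claim follows from (28), since $(1-1/\nu)/2<1-2/\nu$ for $\nu\ge4$.

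Let $x=y-t\nabla f(y)$. The lower bound on $t$ gives $1/t=o(1)$. Hence

$$\|x-y\|+\|\nabla f(x)\|\le Ct\gamma\le Cc_0(t/T)F^{1/\nu}.\tag{29}$$

The constants here do not depend on $c_0$ or $K$. By Lemma 6, the trial stays within $Ct\gamma$ of $y$, which proves the second claim.

Since $\nabla^2\varphi$ tends to zero, both $\gamma(x)$ and $\gamma'$ are at most $\gamma+o(1)t\gamma=o(1)t\gamma$. So (27) gives $\|u'-u(x)\|=o(1)t\gamma$. Also $\Pi_0\nabla f(y)=\nabla\varphi(u)+o(1)\gamma$, by (20) and (28). Therefore

$$u'-u=-t\nabla\varphi(u)+o(1)t\gamma,\qquad\|y'-y\|=(1+o(1))t\gamma.\tag{30}$$

The second relation uses $\|D\psi\|=o(1)$ and $\|e\|+\|e'\|\le C(\gamma+\gamma')=o(1)t\gamma$.

We first prove (b), which fixes $c_0$. Let $t\le T$. For small enough $c_0$, (28)–(30) give $\|u'-u\|\le\delta$. On the segment $[u,u']$, Lemma 5 then bounds $\|\nabla^2\varphi\|$ by $\Lambda=CF^{1-2/\nu}$. Decrease $c_0$ so that $T\Lambda\le1/2$. Then $\gamma'\le2\gamma$, and

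$$\begin{aligned}F(y')&\le\varphi(u')+C\gamma^2\\&\le\varphi(u)+\nabla\varphi(u)^{\mathrm T}(u'-u)+\tfrac\Lambda2\|u'-u\|^2+C\gamma^2\\&\le F(y)-\big(\tfrac34-o(1)\big)t\gamma^2.\end{aligned}$$

The decrease required for success is $(\frac12+o(1))t\gamma^2$, by (30). So the trial succeeds.

For (a), success and (30) give $F(y')\le F(y)-t\gamma^2/4$. By (28), $T\gamma^2\ge cc_0F(y)$. This gives (a), with $c_1$ independent of $K$. □

### C.3 Proof of Theorem 3

Take $K=2/c_1$. Let $V$ be a ball about $x^*$ on which Lemma 7 applies and $F\le1/2$.

Let $y_n$ and $t_n$ be the point and the parameter used in trial $n=0,1,\dots$. Put

$$F_n=F(y_n),\qquad T_n=c_0F_n^{2/\nu-1},\qquad\xi_n=t_n/T_n.$$

The values $F_n$ do not increase, so the $T_n$ do not decrease. In Steps 1 and 2 we assume that $y_0,\dots,y_n\in V$.

*Step 1: the parameters stay admissible.* By Lemma 6, $y_0$ is settled. Also $t_0\ge1$ and $\xi_0\le1$. Lemma 7 and the update of $t$ give

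$$\xi_{i+1}\le\max\{1,2\xi_i\}\ \text{ after a success},\qquad\xi_{i+1}\le\max\{1,\xi_i/2\}\ \text{ after a failure}.\tag{31}$$

Since $F\ge0$, Lemma 7(a) shows that a success requires $\xi_i\le1/c_1$. By induction, $\xi_i\le K$ and $y_i$ is settled for all $i\le n$.

*Step 2: the number of trials.* Among the first $n$ trials, let $n_1$ count the successes with $\xi_i>1/2$. Let $n_2$ count the other successes, and $n_3$ the failures.

Consider $\Phi_i=\max\{0,\lceil\log_2\xi_i\rceil\}$, which starts at zero. By (31), a success of the first kind raises it by at most one. A success of the second kind leaves it at zero. A failure requires $\xi_i>1$ by Lemma 7(b), so it lowers $\Phi_i$ by at least one. Hence $n_3\le n_1$.

Lemma 7(a) gives $F_n\le(1-c_1/2)^{n_1}F_0$. The update of $t$ gives

$$2^{n_2}\le2^{n_1+n_2-n_3}t_0\le t_n\le KT_n\le K/F_n.$$

Together, these bounds show that

$$n\le2n_1+n_2\le C\log(1/F_n).\tag{32}$$

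*Step 3: the method stays near $x^*$.* By (32) and monotonicity,

$$F_i\le\min\{F_0,\exp(-ci)\}\le F_0^{1/2}\exp(-ci/2),\qquad i\le n.$$

By Lemma 7, every point visited in trials $0,\dots,n$ is therefore within

$$C\sum_{i\le n}F_i^{1/\nu}\le CF_0^{1/(2\nu)}$$

of $y_0$. By Lemma 6, $y_0\to x^*$ as $x_{\rm init}\to x^*$. For a small enough neighbourhood $U$, independent of $\epsilon$, induction now keeps all points in $V$.

*Step 4: the bound in (ii).* Every $y_n$ has $\|\nabla f(y_n)\|>\epsilon$, so $F_n\ge c\epsilon^2$ by (28). By (32), there are at most $C\log(1/\epsilon)$ trials.

Each call of Relax runs at most $C\log(1/\epsilon)$ cycles, because every cycle except possibly its last halves the gradient. Each cycle uses at most $m+1$ new gradients. So the algorithm stops within $C\log^2(1/\epsilon)$ evaluations. The bounds on the output follow from (24).

*Step 5: the bound in (i).* Consider a trial $n$ whose call of Relax returns $y'$ after $I_n+1$ cycles. Let $\rho_0,\dots,\rho_{I_n}$ be the gradient norms at the starts of these cycles, and put $h=F_n^{1/\nu}$.

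By Lemmas 5 and 7, all these starting points satisfy $\rho_i\le Ch$, $\delta\le Ch$ and $\gamma\le Ch^{\nu-1}$. Hence (26) becomes

$$\rho_{i+1}\le Ch\rho_i+Ch^{\nu-1}.$$

If $I_n\ge\nu-2$, this gives $\rho_{\nu-2}\le Ch^{\nu-1}$. The later values are successively halved. Since $y'$ is settled, (28) yields

$$cF(y')^{1-1/\nu}\le\rho_{I_n}\le C2^{-I_n}F_n^{1-1/\nu}.$$

Now $F_{n+1}=\min\{F_n,F(y')\}$, so

$$I_n+1\le C+\log_2(F_n/F_{n+1}).$$

This inequality also holds when $I_n<\nu-2$.

Sum it over the completed trials. There are at most $C\log(1/\epsilon)$ of them, the logarithms telescope, and $F_{n+1}\ge c\epsilon^2$. These trials therefore use at most $C\log(1/\epsilon)$ cycles in total. The initial call of Relax and the call that stops the algorithm add at most $C\log(1/\epsilon)$ cycles each. This proves (i). □

## D Limitations

The results are local and assume exact gradients and exact arithmetic. We report no experiments. As in [1], the constants produced by the proofs can grow exponentially with $m$, so the guaranteed neighbourhoods may be small. The curvature rule needs a tolerance that is small relative to the least nonzero eigenvalue.

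Only the convergence statement and the bounds (9) and (10) of Theorem 2 concern the unchanged algorithm of [1]. The other results use the curvature rule, and Theorem 3 also uses long steps and function values.

Assumption 2 excludes ravines with several growth orders, such as that of $f(x)=x_1^2+x_2^4+x_3^6$. For such analytic functions Theorem 1 gives convergence, but we do not prove a linear rate.
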